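# A complexity dichotomy for semilinear parabolic optimal control problems

Claude

*Autonomous unpublished manuscript*

We determine for which nonlinearities a distributed optimal control problem for the semilinear heat equation on a cube, with a finite control set, can be solved globally in polynomial time. Finitely many efficiently computable Lipschitz nonlinearities are fixed. Their nonnegative weights, the sources, the linear state costs and the control costs vary in space and time and form the input. Running time is measured against the length and magnitude of the input and the inverse accuracy. Without state constraints there are two tractable types, in which the minimized Hamiltonian is respectively convex and concave in the state. Every other choice of nonlinearities is NP-hard, in every space dimension. The concave type includes the reduction of a Fisher–KPP population by harvesting. It is solved by a linear program in the local distributions of state and control, followed by a rearrangement that yields a classical control. With integral inequality constraints, satisfied up to the given accuracy, the convex type remains tractable. In dimension at least two, a single such constraint makes every other choice NP-hard.

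Keywords: Optimal control, semilinear parabolic equations, relaxed controls, global optimization, linear programming, NP-hardness

## 1. Introduction

Relaxation restores the existence of optimal controls in nonconvex problems and makes the set of controls convex (see Warga, 1972). It does not make the cost convex. For semilinear parabolic equations, Chryssoverghi, Coletsos and Kokkinis (1999) combined a penalized conditional gradient method with progressive discretization. When the multipliers stay bounded, the accumulation points of their method satisfy the relaxed minimum principle, and they can be approximated by piecewise constant classical controls.

Such extremals need not be optimal. Global optimality is available under convexity assumptions (Mangasarian, 1966; Rantzer and Bernhardsson, 2014) or, for elliptic problems, when the adjoint state is small (Ahmad Ali et al., 2016). General global methods use complete search (Houska and Chachuat, 2019) or convex lower bounds (Lebarbé et al., 2024; Pokotylo and Manns, 2026), and give no polynomial running time for the present problems. Linear relaxations by occupation measures are known to be exact for convex problems (Henrion et al., 2023), for certain scalar problems with first order constraints (Korda and Ríos-Zertuche, 2022), and for reaction-diffusion equations without control (Lebarbé et al., 2026). Concavity in the state has been used to construct descent methods (Salomon and Turinici, 2011), and concavity or submodularity in the control to obtain approximation bounds (Yang et al., 2014).

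Here we ask which nonlinearities allow the global optimum itself to be computed efficiently. We take the heat operator on a cube and a finite control set, fix the nonlinearities, and let the coefficients vary. For the classes of problems defined in Section 2, we prove the following.

(i) Without state constraints, classes of *concave type* can be solved globally in polynomial time. Neither convexity nor submodularity of the cost in the control is assumed.

(ii) The same linear program solves classes of *convex type*, with any number of integral inequality constraints. This part rests on standard convexity arguments.

(iii) Every class of neither type is NP-hard, even in one space dimension and without state constraints.

(iv) In dimension at least two, every class that is not of convex type is NP-hard under one budget constraint on the control.

To our knowledge, no such classification was known for the control of partial differential equations. Its model is the dichotomy theory of discrete constraint problems (Schaefer, 1978; Thapper and Živný, 2016), from which we also take the use of local distributions as unknowns. Rounding by a common quantile is familiar from submodular minimization (see Bach, 2019), and the extremality of similarly ordered sums is classical (see Meilijson and Nádas, 1979). The slicing of blocks in time comes from Chryssoverghi et al. (1999). The grid energies in Section 7 follow the approach of Barahona (1982) to spin glasses.

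## 2. The continuous problems and their classification

Let $\Omega:=(0,1)^d$ and $Q:=\Omega\times(0,1)$, and let $U$ be a finite set with at least two points. The state equation is

$$y_t-\Delta y=F(x,t,y,w)\ \text{ in }Q,\qquad y=0\ \text{ on }\partial\Omega\times(0,1),\qquad y(\cdot,0)=y^0. \tag{1}$$

The functionals are

$$J_m(w):=\int_Q G_m(x,t,y_w,w)\,dx\,dt,\qquad 0\le m\le q.$$

The problem is to minimize $J_0$ subject to $J_m\le0$, $1\le m\le q$.

Let $W$ be the set of measurable classical controls $w:Q\to U$. Let $R\supset W$ be the set of relaxed controls, whose values are probability measures on $U$. Functions of $u$ are extended linearly to such measures. The problem is *feasible* if some $r\in R$ satisfies the constraints, and $v$ denotes the infimum of $J_0$ over these controls.

Fix finitely many functions $f_k,g_k:\mathbf R\times U\to\mathbf R$ that are Lipschitz in $y$. We suppose that their values at a rational $y$ can be computed to accuracy $\eta$ in time polynomial in $1/\eta$, $|y|$ and the length of $y$. An *instance* is given by $y^0$ and

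$$\begin{aligned}
F&=\sum_k\rho_k(x,t)f_k(y,u)+b(x,t,u),&&0\le\rho_k\le1,\\
G_m&=\sum_k\lambda_{mk}(x,t)g_k(y,u)+\ell_m(x,t)y+c_m(x,t,u),&&\lambda_{mk}\ge0.
\end{aligned}\tag{2}$$

The functions $y^0,\rho_k,b,\lambda_{mk},\ell_m,c_m$ are step functions on a uniform grid of side $1/n_0$, with rational values listed cell by cell. The *size* $B$ of the instance is the binary length of this list plus the largest absolute value in it.

We treat two versions together. In the *signed* version there is no further restriction, and we set

$$\mathcal G:=\{g_k,\ f_k,\ -f_k\}_k.$$

In the *monotone* version the $g_k$ are nondecreasing in $y$, we require $\ell_m\ge0$, and we set

$$\mathcal G:=\{g_k,\ f_k\}_k.$$

The *class* is determined by $d$, $U$, the $f_k$ and $g_k$, and the version. We say that it is

- of **concave type** if every $\phi\in\mathcal G$ is concave in $y$ for each $u$;
- of **convex type** if every $\phi\in\mathcal G$ has the form $\phi_0(y)+\phi_1(u)$ with $\phi_0$ convex.

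An *$\varepsilon$-solution* is a classical control $w$, piecewise constant on finitely many boxes with rational vertices, such that

$$J_0(w)\le v+\varepsilon,\qquad J_m(w)\le\varepsilon,\quad 1\le m\le q.$$

A set of instances is *tractable* if some algorithm finds an $\varepsilon$-solution of each feasible instance in time polynomial in $B$ and $1/\varepsilon$. It is *NP-hard* if such an algorithm would solve an NP-complete problem in polynomial time.

THEOREM 2.1 *Let $d\ge1$. If the class is of convex or of concave type, then its instances with $q=0$ are tractable. Otherwise they are NP-hard.*

THEOREM 2.2 *If the class is of convex type, then its instances with arbitrary $q$ are tractable. If it is not of convex type and $d\ge2$, then already its instances with $q=1$ and $G_1$ independent of $y$ are NP-hard.*

**Examples.** Here $U\subset\mathbf R$, and $q=0$ unless stated otherwise.

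(a) In the signed version, any $f$ that is not affine in $y$ gives an NP-hard class, even with $g=0$.

(b) The bilinear class $f=uy$, $g=0$ is of concave type, hence tractable. In the signed version it becomes NP-hard when any convex nonaffine cost $g(y)$ is admitted.

(c) In the monotone version take $g=0$ and $f=y(1-y)-uy$, continued by its tangents outside $0\le y\le1$. This class contains the minimization of a Fisher–KPP population plus an arbitrary harvesting cost, and it is tractable. It becomes NP-hard if $y(1-y)$ is replaced by the bistable term $y(1-y)(y-\frac12)$. For $d\ge2$ it also becomes NP-hard if a budget constraint is allowed.

The hardness proofs use the nonlinearities only through the next lemma. An *envelope* is a function

$$\Phi(y)=\min_{u\in U}[\phi(y,u)+c(u)],$$

with $\phi\in\mathcal G$ and $c$ rational.

LEMMA 2.1 *If the class is not of concave type, then some envelope is not concave. If it is not of convex type, then some envelope is not convex.*

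Proof: On any bounded interval, $\phi(\cdot,u)$ coincides with an envelope: take $c(u)=0$ and $c$ large elsewhere. This proves the first assertion. It also proves the second, unless all the functions $\phi(\cdot,u)$ are convex.

In that case some difference $\phi(\cdot,u)-\phi(\cdot,u')$ is not constant. Since both terms are Lipschitz, they have different derivatives at some point $y_*$. Choose $c$ so that exactly these two controls attain the minimum at $y_*$. The minimum then has a concave corner, so it strictly violates a midpoint convexity inequality. The violation persists when $c$ is perturbed to be rational. ■

## 3. Discretization and consistency

In Sections 3–5, $C$ denotes various constants that are bounded by a polynomial in $B$ and independent of the discretization. Let the positive integers $L$ and $L'$ be Lipschitz constants in $y$ of $F$ and of the $G_m$. By (2), $L$ depends only on the class, and $L'\le C$.

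Let $N\ge L$ be a square and a multiple of $n_0$, and set $\tau:=1/N$, $h:=\tau^2$. Divide $\Omega$ into cubes $S_i$ of side $h$, and put

$$I_j:=((j-1)\tau,j\tau),\qquad Q_{ij}:=S_i\times I_j,\qquad 1\le j\le N.$$

On $Q_{ij}$ the data are functions $F_{ij}(y,u)$ and $G_{mij}(y,u)$.

Let $\Pi$ be the $L^2$ projection onto functions constant on each $S_i$, and let $e^{t\Delta}$ be the Dirichlet heat semigroup. The matrix of $\Pi e^{\tau\Delta}$ on these functions is symmetric and nonnegative, with row sums at most one. Its entries are products of one-dimensional sine series. We can therefore compute, in time polynomial in $N$, a nonnegative rational matrix $P$ that lies below it entrywise, with total error at most $\tau^2$ in each row. Thus

$$P_{ik}\ge0,\qquad\sum_kP_{ik}\le1,\qquad\sum_iP_{ik}\le1. \tag{3}$$

Let $F_*:=\max|F(x,t,0,u)|$. Choose an integer $\bar a\le C$ with $\bar a\ge e^L(\|y^0\|_\infty+1+F_*)$, and set

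$$A:=\tau^2\mathbf Z\cap[-\bar a,\bar a].$$

Write $[y]$ for $y$ rounded towards zero to $\tau^2\mathbf Z$. On $A\times U$, compute tables $\tilde F_{ij},\tilde G_{mij}$ with values in $\tau\mathbf Z$ that are within $\tau$ of $F_{ij},G_{mij}$. Define

$$T_{ij}(a,u):=a+\tau\tilde F_{ij}(a,u)\in\tau^2\mathbf Z.$$

Then

$$|T_{ij}(a,u)|\le(1+\tau L)|a|+\tau(1+F_*). \tag{4}$$

The matrix $P$, rounding and averaging do not increase the maximum norm. By (4), all values generated from $y^0$ in $N$ time steps by these operations and the $T_{ij}$ stay in $[-\bar a,\bar a]$.

For a source $\xi\in L^\infty(Q)$, consider the scheme

$$X^+_{i0}=y^0_i,\qquad X_{ij}=\Big[\sum_kP_{ik}X^+_{k,j-1}\Big],\qquad X^+_{ij}=X_{ij}+h^{-d}\int_{Q_{ij}}\xi\,dx\,dt. \tag{5}$$

The *discrete state* of $r\in R$ is obtained by taking $\xi=\tilde F_{ij}(X_{ij},r(x,t))$ on $Q_{ij}$.

LEMMA 3.1 *(Consistency) Let $r\in R$. Suppose that (5) holds with $X_{ij}\in A$, and that $|\xi-F_{ij}(X_{ij},r)|\le C\tau$ on each $Q_{ij}$. Then*

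$$\Big|J_m(r)-\sum_{i,j}\int_{Q_{ij}}\tilde G_{mij}(X_{ij},r)\,dx\,dt\Big|\le C\sqrt\tau,\qquad0\le m\le q. \tag{6}$$

Proof: Let $X_j$ be the step function with values $X_{ij}$, and let $\|\cdot\|$ refer to $L^2(\Omega)$. The Poincaré inequality and $\|\nabla e^{\tau\Delta}\|\le\tau^{-1/2}$ give

$$\|(1-\Pi)e^{\tau\Delta}\|=\|e^{\tau\Delta}(1-\Pi)\|\le Ch\tau^{-1/2}=C\tau^{3/2}.$$

Hence removing the projections and roundings causes an error of at most $C\tau^{3/2}$ per step. Since $e^{\tau\Delta}$ is a contraction,

$$\Big\|X_j-e^{j\tau\Delta}y^0-\sum_{l<j}e^{(j-l)\tau\Delta}\int_{I_l}\xi\,dt\Big\|\le C\sqrt\tau.$$

Let $\bar y$ solve (1) with right-hand side $\xi$. By the spectral theorem, $\|e^{l\tau\Delta}-e^{s\Delta}\|\le2/l$ for $l\ge1$ and $|s-l\tau|\le\tau$. Duhamel's formula then gives

$$\|X_j-\bar y(t)\|\le C(1/j+\tau\ln N+\sqrt\tau),\qquad t\in I_j.$$

Thus $\|X-\bar y\|_{L^2(Q)}\le C\sqrt\tau$. It follows that $\bar y$ satisfies (1) for the control $r$ up to a residual of norm at most $C\sqrt\tau$ in $L^2(Q)$. Gronwall's inequality yields $\|\bar y-y_r\|_{L^2(Q)}\le C\sqrt\tau$, and (6) follows because $G_m$ is Lipschitz. ■

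Let $C_0$ be an integer that can serve as the constant in (6) for discrete states.

## 4. Discrete linear program

We now relax the state as well as the control. To each block we attach a probability measure $\mu_{ij}$ on $A\times U$. Its marginal on $A$ is denoted by $\nu_{ij}$, and its image under $T_{ij}$ by $\nu^+_{ij}$.

For $j\ge2$ and each pair $i,k$, we also introduce a probability measure $\pi_{ikj}$ on $A\times(A\times U)$ with marginals $\nu_{ij}$ and $\mu_{k,j-1}$. We require that $\nu_{i1}$ be the Dirac measure at $[\sum_kP_{ik}y^0_k]$ and that, for $j\ge2$ and $a\in A$,

$$\Big|a\,\nu_{ij}(a)-\sum_kP_{ik}\sum_{a',u'}T_{k,j-1}(a',u')\,\pi_{ikj}(a,a',u')\Big|\le\tau^2\nu_{ij}(a). \tag{7}$$

So the diffusion step is imposed only in conditional mean. Set

$$\mathcal L_m(\mu):=\tau h^d\sum_{i,j}\int\tilde G_{mij}\,d\mu_{ij}.$$

The *discrete linear program* (DLP) is to minimize $\mathcal L_0$ subject to these conditions and $\mathcal L_m\le C_0\sqrt\tau$, $1\le m\le q$. Its size is polynomial in $B$ and $N$, so it can be solved exactly in polynomial time (see Schrijver, 1986).

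LEMMA 4.1 *For a feasible instance, the DLP is feasible and its value is at most $v+C_0\sqrt\tau$.*

Proof: Let $r$ satisfy the constraints. Let $X$ be its discrete state and $r_{ij}$ its mean over $Q_{ij}$. Take $\mu_{ij}=\delta_{X_{ij}}\otimes r_{ij}$ and $\pi_{ikj}=\delta_{X_{ij}}\otimes\mu_{k,j-1}$. Then (7) follows from (5), and Lemma 3.1 gives $|\mathcal L_m(\mu)-J_m(r)|\le C_0\sqrt\tau$. ■

A feasible point of the DLP need not be a mixture of trajectories, because (7) allows different states to merge into their mean. We shall show that for a concave Hamiltonian this freedom gains almost nothing. For the rest of this section we assume the following.

**Condition (H).** The function

$$H_{ij}(y,z):=\min_{u\in U}[zF_{ij}(y,u)+G_{0ij}(y,u)]$$

is concave in $y$, for all $z\in\mathbf R$ in the signed version and for all $z\ge0$ in the monotone version.

This holds for every instance of a class of concave type, since a minimum of concave functions is concave.

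Put $z_0:=-1$ in the signed version and $z_0:=0$ in the monotone version. The *quantile function* of a finitely supported probability measure on $\mathbf R$ is the nondecreasing right-continuous function on $[0,1)$ with that distribution. If $\nu',\nu$ have quantile functions $X,Y$, define

$$\mathcal D(\nu',\nu):=\sup_\zeta\int_0^1\zeta(s)\,(X(s)-Y(s))\,ds\ \ge0,$$

where $\zeta$ ranges over nonincreasing functions with values in $[z_0,1]$.

LEMMA 4.2 *$\mathcal D(\nu',\nu)$ is the supremum of $\int V\,d(\nu'-\nu)$ over concave functions $V$ on $\mathbf R$ with slopes in $[z_0,1]$. If $\nu'$ is supported in $A$, the supremum is attained by one of the functions*

$$V_a(y):=\min(y-a,\ z_0(y-a)),\qquad a\in A.$$

Proof: Given $V$, let $\zeta(s)$ be its right derivative at $Y(s)$. Then $\zeta$ is nonincreasing and $V(X)-V(Y)\le\zeta\cdot(X-Y)$. This gives one inequality.

Conversely, every $\zeta$ is an average of functions equal to $1$ on $[0,s_0)$ and to $z_0$ on $[s_0,1)$, with $0\le s_0\le1$. So it suffices to consider these. Choose a value $a$ of $X$ such that $X\le a$ on $[0,s_0)$ and $X\ge a$ on $[s_0,1)$. Then $V_a(X)=\zeta\cdot(X-a)$ and $V_a(Y)\le\zeta\cdot(Y-a)$. Subtract and integrate. ■

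Fix a feasible point $\mu,\pi$ of the DLP.

LEMMA 4.3 *(Diffusion) Let $j\ge2$, and let $X_k^+$ be the quantile functions of finitely supported measures $\kappa_k^+$. Then $X_i:=[\sum_kP_{ik}X_k^+]$ is the quantile function of a measure $\nu_i'$, and*

$$h^d\sum_i\mathcal D(\nu_i',\nu_{ij})\le h^d\sum_k\mathcal D(\kappa_k^+,\nu^+_{k,j-1})+2\tau^2.$$

Proof: The step function $X_i$ is nondecreasing and right-continuous, because $P\ge0$ and rounding is monotone.

Let $Y_i$ and $Y_k^+$ be the quantile functions of $\nu_{ij}$ and $\nu^+_{k,j-1}$. Draw $s$ uniformly from $[0,1)$. Then draw $(a',u')$ from $\pi_{ikj}$ conditioned on $a=Y_i(s)$, and put $\xi_k:=T_{k,j-1}(a',u')$. The variable $\xi_k$ has law $\nu^+_{k,j-1}$, and (7) says that

$$\Big|Y_i(s)-\sum_kP_{ik}\,\mathbf E(\xi_k\mid s)\Big|\le\tau^2.$$

For nonincreasing $\zeta$, the rearrangement inequality gives $\mathbf E(\zeta(s)\xi_k)\ge\int\zeta Y_k^+$. Since $|\zeta|\le1$, it follows that

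$$\int\zeta\,(X_i-Y_i)\,ds\le\sum_kP_{ik}\int\zeta\,(X_k^+-Y_k^+)\,ds+2\tau^2.$$

Take the supremum over $\zeta$, sum over $i$, and use (3). ■

Define $\Lambda_N:=0$ and $\Lambda_{j-1}:=(1+\tau L)\Lambda_j+\tau L'$. Then $\Lambda_j\le C$ for all $j$.

LEMMA 4.4 *(Reaction) Let $\nu'$ be a probability measure on $A$ such that $T_{ij}(a,u)\in A$ for all $a\in\operatorname{supp}\nu'$ and $u\in U$. There is a probability measure $\kappa$ on $A\times U$, with marginal $\nu'$ and image $\kappa^+$ under $T_{ij}$, such that*

$$\tau\int\tilde G_{0ij}\,d\kappa+\Lambda_j\mathcal D(\kappa^+,\nu_{ij}^+)\le\tau\int\tilde G_{0ij}\,d\mu_{ij}+\Lambda_{j-1}\mathcal D(\nu',\nu_{ij})+C\tau^2. \tag{8}$$

Proof: We drop the indices of $F,G,T,\mu,\nu$. Minimize the left side of (8) over $\kappa$ and subtract $\tau\int\tilde G\,d\mu$. By Lemma 4.2 and the finite-dimensional minimax theorem, the result equals

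$$\min_\kappa\int(\tau\tilde G+V\circ T)\,d\kappa-\int(\tau\tilde G+V\circ T)\,d\mu, \tag{9}$$

where $V$ is $\Lambda_j$ times some convex combination of the $V_a$. Define

$$\hat V(y):=\min_{u\in U}\big[\tau G(y,u)+V(y+\tau F(y,u))\big].$$

Replacing the tables by the exact data changes each integrand in (9) by at most $C\tau^2$. Hence (9) is at most $\int\hat V\,d(\nu'-\nu)+C\tau^2$.

The function $V$ is the minimum of finitely many affine functions $y\mapsto zy+\beta$, with $z\in\Lambda_j[z_0,1]$. Exchanging the two minima gives

$$\hat V(y)=\min_{(z,\beta)}\big[zy+\beta+\tau H_{ij}(y,z)\big].$$

So $\hat V$ is concave, by (H). Its definition shows that it is $\Lambda_{j-1}$-Lipschitz. In the monotone version it is also nondecreasing, because $V$ and $G$ are nondecreasing and $\tau L\le1$. Now apply Lemma 4.2 to $\hat V/\Lambda_{j-1}$. ■

## 5. Construction of classical controls

Suppose first that $q=0$ and that (H) holds. We construct classical controls $w_s$, $0\le s<1$, whose discrete trajectories are ordered in $s$. The order is what Lemma 4.3 requires. To preserve it, two trajectories exchange their controls whenever they meet.

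**Algorithm**

Step 1. Solve the DLP. Set $X^+_{i0}(s):=y_i^0$ and $j:=1$.

Step 2. For each $i$, set $X_{ij}(s):=[\sum_kP_{ik}X^+_{k,j-1}(s)]$, and let $\nu'_{ij}$ be its distribution.

Step 3. For each $i$, find $\kappa_{ij}$ with marginal $\nu'_{ij}$ that minimizes the left side of (8).

Step 4. For each $i$, associate with every $(a,u)\in\operatorname{supp}\kappa_{ij}$ the line

$$t\mapsto a+(t-(j-1)\tau)\tilde F_{ij}(a,u),\qquad t\in\overline I_j.$$

At each $t$, sort the lines by height, breaking ties in a fixed order. In this order, assign to them consecutive subintervals $[s',s'')$ of $[0,1)$ of lengths $\kappa_{ij}(a,u)$. If $s$ belongs at time $t$ to the interval of $(a,u)$, set

$$w_s(x,t):=u,\qquad\xi_s(x,t):=\tilde F_{ij}(a,u),\qquad x\in S_i.$$

Let $X^+_{ij}$ be the quantile function of $\kappa^+_{ij}$.

Step 5. If $j<N$, increase $j$ by one and go to Step 2. Otherwise return a control $w_s$ that minimizes

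$$\tilde J(s):=\sum_{i,j}\int_{Q_{ij}}\tilde G_{0ij}(X_{ij}(s),w_s)\,dx\,dt.$$

THEOREM 5.1 *If $q=0$ and (H) holds, then the algorithm can be carried out in time polynomial in $B$ and $N$, and its output $w$ satisfies $J_0(w)\le v+C\sqrt\tau$.*

Proof: By (4), all values remain in $A$, so Lemma 4.4 applies in Step 3. Put

$$d_j:=h^d\sum_i\mathcal D(\nu'_{ij},\nu_{ij}),\qquad d_j^+:=h^d\sum_i\mathcal D(\kappa^+_{ij},\nu^+_{ij}).$$

Then $d_1=0$, and $d_j\le d^+_{j-1}+2\tau^2$ for $j\ge2$ by Lemma 4.3. Multiply (8) by $h^d$ and sum over $i,j$. The terms $\Lambda_jd_j^+$ cancel, leaving

$$\mathcal L_0(\kappa)\le\mathcal L_0(\mu)+C\tau. \tag{10}$$

Fix a block and a number $s$. The height of the line assigned to $s$ at time $t$ is the $s$-quantile of the heights of all the lines. It is therefore Lipschitz in $t$, with constant $\max|\tilde F|\le C$. It starts at $X_{ij}(s)$, ends at $X^+_{ij}(s)$, and has derivative $\xi_s$ between crossing times. Thus (5) holds for each $s$.

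Moreover, any line $(a,u)$ assigned to $s$ at some time satisfies

$$|a-X_{ij}(s)|\le2\tau\max|\tilde F|\le C\tau. \tag{11}$$

Hence Lemma 3.1 applies and gives $|J_0(w_s)-\tilde J(s)|\le C\sqrt\tau$.

At each $t$, the pair $(a,u)$ assigned to a uniformly distributed $s$ has law $\kappa_{ij}$. By (11), (10) and Lemma 4.1,

$$\min_s\tilde J(s)\le\int_0^1\tilde J(s)\,ds\le\mathcal L_0(\kappa)+C\tau\le v+C\sqrt\tau.$$

This proves the estimate.

It remains to bound the work. By Lemma 4.2, Step 3 is a linear program of polynomial size, in which previously computed masses occur only on the right-hand side. Take a vertex solution. By Cramer's rule, each such program multiplies the common denominator of all the masses by an integer whose length is polynomial in $B$ and $N$. There are polynomially many programs, so all numbers have polynomial length.

Each block has at most $|A||U|$ lines and $(|A||U|)^2$ crossing times. Hence $[0,1)$ splits into polynomially many intervals on which $w_s$ and $\tilde J(s)$ do not depend on $s$, and Step 5 examines one point of each. ■

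THEOREM 5.2 *Let the class be of convex type, let the instance be feasible, and let $\mu$ solve the DLP. Let $r_{ij}$ be the marginal of $\mu_{ij}$ on $U$. Cut each $Q_{ij}$ into time slices of durations $\tau r_{ij}(u)$, and set $w:=u$ on the corresponding slice. Then*

$$J_0(w)\le v+C\sqrt\tau,\qquad J_m(w)\le C\sqrt\tau,\quad1\le m\le q.$$

Proof: Let $X$ be the discrete state of $w$, and let $M_{ij},M^+_{ij}$ be the means of $\nu_{ij},\nu^+_{ij}$. Then $X_{i1}=M_{i1}$. Summing (7) over $a$ gives

$$\Big|M_{ij}-\sum_kP_{ik}M^+_{k,j-1}\Big|\le\tau^2.$$

Since $F_{ij}$ is a convex function of $y$ plus a function of $u$, Jensen's inequality gives

$$M_{ij}^+\ge M_{ij}+\tau F_{ij}(M_{ij},r_{ij})-\tau^2.$$

The map $y\mapsto y+\tau F_{ij}(y,r_{ij})$ is nondecreasing and $(1+\tau L)$-Lipschitz. Induction on $j$ therefore yields $X_{ij}\le M_{ij}+C\tau$. In the signed version $F_{ij}$ is affine in $y$, and the same argument yields $|X_{ij}-M_{ij}|\le C\tau$. In the monotone version $G_m$ is nondecreasing. In both cases, by Jensen's inequality again,

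$$G_{mij}(X_{ij},r_{ij})\le G_{mij}(M_{ij},r_{ij})+C\tau\le\int G_{mij}\,d\mu_{ij}+C\tau.$$

Lemmas 3.1 and 4.1 complete the proof. ■

Taking $N$ of order $C/\varepsilon^2$ proves the tractability assertions of Theorems 2.1 and 2.2.

## 6. Simulating quadratic forms

Let $\Gamma(x,t):=(4\pi t)^{-d/2}e^{-|x|^2/4t}$. A *source model* consists of points $(x_a,t_a)$ with masses $m_a>0$, observation times $s_l$ with weights $p_l:\mathbf R^d\to\mathbf R$, and numbers $e_a$. For a vector $\sigma$ with entries $\sigma_a\in[0,1]$, it defines

$$Z_\sigma(x,t):=\sum_{t_a<t}\sigma_am_a\Gamma(x-x_a,t-t_a),\qquad
\mathcal F(\sigma):=\sum_l\int p_l(x)Z_\sigma(x,s_l)^2\,dx+\sum_ae_a\sigma_a.$$

The model has *size $K$* if the following hold.

- There are at most $K$ sources and $K$ observations, and all times lie in $[0,K]$.
- The points $x_a$ and the supports of the $p_l$ lie in $\{|x|\le K\}$.
- The numbers $m_a$, $|e_a|$, $\sup|p_l|$ and the Lipschitz constants of the $p_l$ are at most $K$.
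- Distinct sources are at least $1/K$ apart in space-time. Each $s_l$ is at least $1/K$ from the other observation times and from all the $t_a$.

The data of the models we use can be evaluated to accuracy $\eta$ in time polynomial in $K$ and $1/\eta$, and we include this in the definition.

THEOREM 6.1 *Suppose that the class is not of convex type. Suppose also that it is not of concave type, or that all $p_l\le0$. Fix $u_*\in U$. From a source model of size $K$ one can construct, in polynomial time,*

- *an instance of polynomial size with $q=0$,*
- *disjoint boxes $Q_a$ that are unions of its cells,*
- *a rational $\theta\in(0,1)$ with $1/\theta$ polynomially bounded,*

*with the following property. Let $\sigma_a(w)$ be the fraction of $Q_a$ on which $w=u_*$. There is a constant $J_*$ such that*

$$J_0(w)\ge J_*+\theta\big(\mathcal F(\sigma(w))-\tfrac1{20}\big)\qquad\text{for every }w\in W, \tag{12}$$

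*and every binary vector $\sigma$ equals $\sigma(w)$ for some $w\in W$ with*

$$J_0(w)\le J_*+\theta\big(\mathcal F(\sigma)+\tfrac1{20}\big). \tag{13}$$

Proof: We may assume that $K$ is a large integer. We shall choose $\delta,\omega,\gamma$, in this order, as fixed negative powers of $K$. The symbol $O^*$ hides a factor that is polynomial in $K$ and independent of the control and of the parameters not yet chosen.

*(a) Scaling.* Let $x_*$ be the centre of $\Omega$. Apply the map

$$(x,t)\mapsto(x_*+K^{-2}x,\ \tfrac14+K^{-4}t),$$

multiplying the masses by $K^{-2d}$ and the weights by $K^{2d}$. This leaves $\mathcal F$ unchanged, and we keep the notation. The sources and the supports now lie within $1/K$ of $x_*$, and all times lie in an interval of length $K^{-3}$. By the maximum principle, for such sources and time lags up to $2K^{-3}$, the Dirichlet heat kernel of $\Omega$ differs from $\Gamma$ by at most $e^{-K}$.

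*(b) Smoothing.* By Lemma 2.1 there are envelopes

$$\Phi_\pm(y)=\min_u[\phi_\pm(y,u)+c_\pm(u)],$$

with $\Phi_+$ not concave and $\Phi_-$ not convex. If all $p_l\le0$, every object with the index $+$ is omitted. Let $\psi(r):=140r^3(1-r)^3$ and

$$S_\pm(y):=\int_0^1\Phi_\pm(\alpha_\pm+\beta_\pm r+y)\,\psi(r)\,dr,\qquad\beta_\pm>0.$$

These functions are of class $C^3$, with bounded third derivative. We can fix rational $\alpha_\pm,\beta_\pm$ so that

$$S_+''(0)>0>S_-''(0).$$

Indeed, if $S_+''(0)\le0$ for all rational choices, then all these mollifications of $\Phi_+$ are concave, and so is $\Phi_+$. The same argument applies to $\Phi_-$.

*(c) A linear system.* Take the uniform grid of side $\omega$, and let $Q_a$ be a cell containing $(x_a,t_a)$. Within distance $4\omega$ of each $s_l$, choose two nonadjacent time intervals $I_l^\pm$ of this grid. On each of them let $r\in[0,1]$ denote normalized time.

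Let $\alpha(t)$ be continuous and affine on the grid intervals, with $\alpha(0)=0$ and $\alpha=\alpha_\pm+\beta_\pm r$ on $I_l^\pm$, and bounded independently of $K$. Let $\chi$ be a fixed piecewise polynomial $C^3$ cutoff in $\Omega$, equal to one on $[\frac14,\frac34]^d$. Set $y^0:=0$ and

$$b(x,t,u):=(\partial_t-\Delta)(\alpha\chi)+\delta\sum_a\frac{m_a}{|Q_a|}1_{Q_a}(x,t)\,1_{\{u=u_*\}}.$$

Let $\bar y_w$ solve (1) with right-hand side $b(x,t,w)$. It depends only on the values of $w$ on the boxes $Q_a$. By (a) and the separation of sources from observation times,

$$\bar y_w(x,t)=\alpha_\pm+\beta_\pm r+\delta Z_{\sigma(w)}(x,s_l)+O^*(\delta(\omega+e^{-K})) \tag{14}$$

for $x\in\operatorname{supp}p_l$ and $t\in I_l^\pm$.

Let $p_l^\pm\ge0$ be the positive and negative parts of $p_l$. Define

$$h_l^\pm(x,t):=\frac{2p_l^\pm(x)\psi(r)}{\omega|S_\pm''(0)|}\,1_{I_l^\pm}(t),\qquad
\Psi(x,t,y,u):=\sum_{l,\pm}h_l^\pm\,[\phi_\pm(y,u)+c_\pm(u)].$$

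At most one term of $\Psi$ is nonzero at each point. Write $\sigma=\sigma(w)$. By (14) and Taylor's formula,

$$\begin{aligned}
\int_Q\min_u\Psi(x,t,\bar y_w,u)
&=\sum_{l,\pm}\frac{2}{|S_\pm''(0)|}\int p_l^\pm S_\pm(\delta Z_\sigma(\cdot,s_l))\,dx+O^*(\delta(\omega+e^{-K}))\\
&=C_*+\delta\sum_ae_a'\sigma_a+\delta^2\sum_l\int p_lZ_\sigma(\cdot,s_l)^2\,dx+O^*(\delta^3+\delta(\omega+e^{-K})).
\end{aligned}$$

Here $C_*$ and the $e'_a$ are explicit integrals that do not depend on $w$. Choose $\delta$, and then $\omega$, so that the error is at most $\delta^2/60$. The functional

$$\mathcal J(w):=\int_Q\Psi(x,t,\bar y_w,w)\,dx\,dt+\sum_a(\delta^2e_a-\delta e_a')\sigma_a(w)$$

then satisfies

$$\mathcal J(w)\ge C_*+\delta^2\big(\mathcal F(\sigma(w))-\tfrac1{60}\big).$$

Given any values of $w$ on the boxes, we can define $w$ elsewhere as a pointwise minimizer of $\Psi(x,t,\bar y_w,\cdot)$, since this does not change $\bar y_w$. For that control,

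$$\mathcal J(w)\le C_*+\delta^2\big(\mathcal F(\sigma(w))+\tfrac1{60}\big).$$

*(d) Realization in the class.* Put

$$z(x,t):=\zeta(t)\prod_{i=1}^d\sin\pi x_i,\qquad\ell_0:=-z_t-\Delta z.$$

In the monotone version take $\zeta(t)=1-t$, so that $\ell_0\ge0$. In the signed version take $\zeta$ continuous and affine on the grid intervals, with $|\zeta|\le1$ and $\zeta(1)=0$. On $I_l^\pm$ let it equal $-1$ if $\phi_\pm$ was chosen as some $-f_k$, and $1$ otherwise. In both versions $|z|$ is bounded below on the supports of the $h_l^\pm$.

On $\Omega\times I_l^\pm$, set

- $\lambda_{0k}:=\gamma h_l^\pm$ if $\phi_\pm$ is $g_k$;
- $\rho_k:=\gamma h_l^\pm/|z|$ if $\phi_\pm$ is $f_k$ or $-f_k$.

All other weights are zero. Finally, let

$$c_0:=-zb+\gamma\sum_{l,\pm}h_l^\pm c_\pm(u)+\gamma\sum_a\frac{\delta^2e_a-\delta e'_a}{|Q_a|}1_{Q_a}1_{\{u=u_*\}}.$$

For small $\gamma$ we have $\rho_k\le1$. Testing (1) with $z$ gives $\int_Q\ell_0y_w=\int_QzF(x,t,y_w,w)$. Hence $J_0(w)/\gamma$ is exactly the expression defining $\mathcal J(w)$, with $y_w$ in place of $\bar y_w$.

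The maximum principle and Gronwall's inequality give $\|y_w-\bar y_w\|_\infty=O^*(\gamma)$. Thus $J_0=\gamma\mathcal J+O^*(\gamma^2)$. Choose $\gamma$ so that this error is at most $\theta/60$, where $\theta:=\gamma\delta^2$.

*(e) Step functions.* On each cell of side $\omega$, all the coefficients have polynomial bounds and polynomial Lipschitz constants. They can be evaluated to any inverse polynomial accuracy in polynomial time. Approximate them uniformly within $\eta$ by rational step functions on a finer grid, preserving the sign conditions and $\rho_k\le1$. By Gronwall's inequality, $J_0$ changes by $O^*(\eta)$. A grid of polynomial size makes this change at most $\theta/60$. This proves (12) and (13), with $J_*=\gamma C_*$. ■

## 7. Hard problems

We say that a source model *represents* a function $E(\sigma)$ if $\mathcal F\ge E-\frac1{20}$ on the unit cube and $\mathcal F\le E+\frac1{20}$ at its vertices.

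Suppose this holds, and let $w$ be a $(\theta/20)$-solution of the instance of Theorem 6.1. Then (12) and (13) give

$$E(\sigma(w))\le E(\sigma)+\tfrac14 \tag{15}$$

for every binary $\sigma$. If we add a constraint that depends only on $\sigma(w)$, then (15) holds for every binary $\sigma$ satisfying it.

An *energy* on a graph is a linear combination of variables $\sigma_a$, one for each vertex, and of products $\sigma_a\sigma_{a'}$ along edges. In the next two lemmas, $n$ is sufficiently large.

LEMMA 7.1 *Let $d\ge1$. Every energy on the $n\times n$ grid with integer coefficients of modulus at most $4$ is represented by a source model of size polynomial in $n$, constructible in polynomial time.*

Proof: One direction of the grid will be time. Since a source influences all later observations, we use oscillating weights to suppress the older sources.

Let $D^2:=400\ln n$. For $a=(i,j)$, put a unit mass at $x_a=(iD,0,\dots,0)$ and $t_a=2j$. At time $2j+1$ the active sources have ages $1,3,5,\dots$.

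Consider an edge whose later endpoint has time $2j$. It is *horizontal* if both endpoints have this time, and *vertical* otherwise. Let $m$ be the midpoint of their positions. Let $k:=2D$ for a horizontal edge and $k:=D$ for a vertical one. At time $2j+1$ use the weight

$$p(x):=e^{-|x-m|^2/4}\cos k(x_1-m_1).$$

For sources $a,a'$ of ages $s,s'$, completing the square gives

$$\int p(x)\Gamma(x-x_a,s)\Gamma(x-x_{a'},s')\,dx=(4\pi ss'\beta)^{-d/2}\,e^{-k^2/\beta-V/4}\cos k(\bar x_1-m_1), \tag{16}$$

where

$$\beta=1+\frac1s+\frac1{s'},\qquad\bar x=\frac1\beta\Big(m+\frac{x_a}s+\frac{x_{a'}}{s'}\Big),$$

$$V=\frac1\beta\Big(\frac{|x_a-m|^2}{s}+\frac{|x_{a'}-m|^2}{s'}+\frac{|x_a-x_{a'}|^2}{ss'}\Big).$$

For $a\ne a'$, the quantity $(k^2/\beta+V/4)/D^2$ is as follows.

| Pair of sources | Horizontal edge | Vertical edge |
|---|---|---|
| the endpoints of the edge | $35/24$ | $3/7$ |
| any other pair of ages $1,1$ | $\ge39/24$ | $\ge1/2$ |
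| any other pair of ages $1,3$ | $\ge12/7$ | $\ge1/2$ |
| all remaining pairs | $\ge12/7$ | $\ge5/11$ |

In the second row $\beta=3$, and $V\ge7D^2/6$ and $V\ge2D^2/3$, respectively. In the third row $\beta=7/3$, and $V\ge2D^2/7$ for a vertical edge. In the last row $\beta\le11/5$.

In each column the first entry is smaller than the others by more than $1/40$. For the endpoints of the edge, $\bar x=m$ and $ss'\beta\le7$, while $ss'\beta\ge3$ for every pair. Divide $p$ by twice the value of (16) for the endpoints. The new weight is polynomially bounded and, since $e^{-D^2/40}=n^{-10}$,

$$\int pZ_\sigma(\cdot,2j+1)^2\,dx=\sigma_a\sigma_{a'}+(\text{multiples of squares})+O(n^{-6}),$$

where $a,a'$ are now the endpoints. Sum these weights with the edge coefficients of $E$. Up to $O(n^{-4})$, this produces the quadratic part of $E$ plus $\sum_ad_a\sigma_a^2$. The $d_a$ are given by (16), and $|d_a|\le\Lambda$ for a polynomially bounded $\Lambda$.

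To correct the squares, observe also at the times $2j+s$, with $s$ small. The semigroup property gives

$$(8\pi s)^{d/2}\int Z_\sigma(\cdot,2j+s)^2\,dx=\sum_{t_a=2j}\sigma_a^2+O(n^4s^{d/2}).$$

Indeed, every other term of the integral contains a value $\Gamma(x,t)$ with $|x|\ge D$ or $t\ge2$, and such values are bounded. At these times use the constant weight $-\Lambda(8\pi s)^{d/2}$, with $s$ a sufficiently small negative power of $n$. With suitable $e_a$ we obtain, uniformly in $\sigma$,

$$\mathcal F(\sigma)=E(\sigma)+\sum_a(\Lambda-d_a)\sigma_a(1-\sigma_a)+o(1).$$

Finally, cut off all the weights between $|x|=n^2$ and $|x|=n^2+1$. This changes $\mathcal F$ by an exponentially small amount. ■

The *two-layer grid* consists of two copies of the $n\times n$ grid, with corresponding vertices joined. We write $\sigma_a$ and $\sigma'_a$ for the variables of the two layers.

LEMMA 7.2 *Let $d\ge2$. Consider an energy on the two-layer grid with polynomially bounded integer coefficients, in which all products have nonpositive coefficients. It is represented by a source model of polynomial size with all $p_l\le0$, constructible in polynomial time.*

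Proof: Let $\eta:=e^{-D^2/16}$, where $D^2$ is a large multiple of $\ln n$. For $a=(i,j)$ let $x_a:=(iD,jD,0,\dots,0)$. At $x_a$, put a source of mass $1$ at time $0$ for $\sigma_a$, and a source of mass $\eta^{-2}$ at time $2$ for $\sigma'_a$. Write $\hat Z:=(4\pi)^{d/2}Z_{(\sigma,\sigma')}$.

Let $m$ be the midpoint of neighbouring positions $x_a,x_{a'}$. All other positions are at squared distance at least $5D^2/4$ from $m$. Direct evaluation gives

$$\begin{aligned}
\eta^{-1}\hat Z(m,1)&=\sigma_a+\sigma_{a'}+O(n^2\eta^4),\\
\eta\,\hat Z(m,3)&=\sigma'_a+\sigma'_{a'}+O(n^2\eta),\\
\eta\,\hat Z(x_a,3)&=\eta^{-1}\sigma'_a+3^{-d/2}\eta\,\sigma_a+O(n^2\eta^{7/3}).
\end{aligned}$$

Square these relations. For each edge, a positive multiple of one value of $Z^2$ equals the product along that edge, plus nonnegative multiples of squares, plus $O(n^4\eta)$.

Multiply by the nonpositive edge coefficients and sum. Replace the point values by averages against nonnegative Lipschitz functions of polynomially small support. For $\eta$ a sufficiently small negative power of $n$, and with suitable linear terms,

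$$\mathcal F=E+\sum_ad_a\sigma_a(1-\sigma_a)+\sum_ad'_a\sigma'_a(1-\sigma'_a)+o(1),\qquad d_a,d_a'\ge0.$$

All the weights are nonpositive. ■

**Proof of hardness in Theorem 2.1.** Computing the independence number of a planar graph of maximum degree three is NP-hard (Garey and Johnson, 1977). Such a graph can be drawn in polynomial time in a grid of polynomial size, with its edges as internally disjoint grid paths (Valiant, 1981; Tamassia and Tollis, 1989).

Define $E$ as the sum of a term $-\sigma_a$ for each vertex of the graph and a term

$$\sum_{i=0}^{l-2}\sigma_{a_i}(1-\sigma_{a_{i+1}})+\sigma_{a_{l-1}}\sigma_{a_l}$$

for each path $a_0,\dots,a_l$. For binary variables, the minimum of a path term over its interior variables is $\sigma_{a_0}\sigma_{a_l}$. Hence the binary minimum of $E$ is minus the independence number. Since $E$ is affine in each variable, this is also its minimum on the unit cube.

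If the class is of neither type, apply Lemma 7.1 and Theorem 6.1. By (15), any $(\theta/20)$-solution $w$ yields $\min E=\lfloor E(\sigma(w))\rfloor$, which can be computed from $w$. ■

**Proof of hardness in Theorem 2.2.** Deciding whether a graph on $\{1,\dots,n\}$ has a clique of size $k\ge2$ is NP-complete (Karp, 1972).

In the two-layer grid, call an edge a *link* if it joins $\sigma_{ij}$ to $\sigma_{i,j+1}$, or $\sigma'_{ij}$ to $\sigma'_{i+1,j}$, or $\sigma_{ii}$ to $\sigma'_{ii}$. The links form $n$ connected components. The $i$-th consists of row $i$ of the first layer and column $i$ of the second. Put

$$\operatorname{dis}(s,s'):=s(1-s')+s'(1-s),\qquad
E:=n^6\sum_{\text{links}}\operatorname{dis}-\sum_{\substack{i<j\\ \{i,j\}\text{ an edge of the graph}}}\sigma_{ij}\sigma'_{ij}.$$

Apply Lemma 7.2 and Theorem 6.1, and add the constraint

$$J_1(w):=\sum_i\sigma_{ii}(w)-k\le0.$$

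It has the form (2) with $G_1=c_1$, and the instance is feasible. Let $w$ be a $(\theta/20)$-solution. If there is a clique of size $k$, then by (15) the variables determined by $w$ satisfy

$$E\le-\binom k2+\frac14,\qquad\sum_i\sigma_{ii}\le k+\frac14. \tag{17}$$

Conversely, suppose that (17) holds. Then $\sum\operatorname{dis}\le n^{-4}$. Since

$$\operatorname{dis}(s,s')\ge\min(s,1-s),\qquad\operatorname{dis}(s,s')\ge|s-s'|,$$

every variable is within $n^{-4}$ of $0$ or $1$, and linked variables round to the same value. The components that round to one define a set of vertices of the graph. By (17), for large $n$ this set has at most $k$ elements and spans at least $\binom k2$ edges. It is therefore a clique of size $k$. So testing (17) decides the clique problem. ■

## 8. Final comments

Unless P = NP, the linear program of Section 4 solves every tractable class without state constraints and, for $d\ge2$, every tractable class with inequality constraints. One case is not settled here: constrained problems with $d=1$, for classes of concave but not convex type.

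The hardness results concern whole classes. They use weights that may vanish, sources that depend on the control, and coefficients of polynomial magnitude. Subclasses defined by further restrictions on the coefficients may be easier.

The polynomials in the running times have high degree, and we make no claim of practical efficiency. The heat operator enters Sections 4 and 5 only through (3) and Lemma 3.1, so the method can be used with any discretization that has these two properties.
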